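# Check-Degree Spread and the Gap Between Quantum Message Passing and the Holevo Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** For prime $q$, density evolution assigns to each random $q$-ary LDPC ensemble a success region: the symmetric pure-state channels on which belief propagation with quantum messages (BPQM) converges. We study how close the degree distributions can bring this region to the Holevo boundary. The answer depends on the *spread* $\kappa$, the ratio of the largest check degree to the average check degree.

First, fix a channel that is neither perfect nor useless. Every finite-support ensemble whose success region contains it has design rate at least $c\kappa^{-C}$ below the normalized Holevo information, where $c>0$ depends on the channel and $C$ is absolute. For $q\ne3$ the variable degrees are arbitrary. For $q=3$ we assume that no variable node has degree two, or that the cube of the channel's overlap has nonnegative real part.

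Second, for channels with a flat Gram spectrum, we determine the least possible redundancy in the high-rate limit, for every spread and every minimum variable degree $k\ge2$. In that limit check-regular ensembles need $k$ times the Holevo redundancy.

Third, when the spread is unrestricted, explicit ensembles have success regions that come arbitrarily close to the whole Holevo boundary.

## 1 Introduction

BPQM [2, 3] estimates a code symbol by combining channel outputs along a tree and measuring at the root. Mandal, Piveteau, Renes and Pfister [1] turned this procedure into a block decoder. Their theorem covers finite-support irregular ensembles with variable degrees at least three and linear minimum distance. It gives vanishing block error on every symmetric pure-state channel (PSC) in the ensemble's success region.

The reach of that theorem is the size of the success region. The numerical picture in [1, Appendix B] compares the region of one regular ensemble with the Holevo boundary, where the normalized Holevo information equals the design rate. Classical experience suggests a way to approach that boundary: keep one check degree, let it grow, and optimize the variable degrees. On the erasure channel this achieves capacity [8]. We show that it fails on PSCs, apart from one ternary case that we leave open, and we quantify the check irregularity that is needed instead.

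The question also arises in decoded quantum interferometry (DQI) for sparse max-LINSAT [4, 1]. There, variable nodes are constraints and check nodes are unknowns. The spread compares the most frequent unknown with the average one. Asking DQI to satisfy every constraint produces a PSC with a flat Gram spectrum. For that channel, the Holevo boundary is the first-moment bound on satisfiability.

**Related work on message passing near capacity.** The closest work is [9], which treats classical binary-input symmetric channels. It shows that uncoupled LDPC ensembles can achieve capacity universally under belief propagation. It also shows that on the binary symmetric channel the checks must become increasingly irregular, even when degree-two variables are allowed. Our Theorems 11 and 7 answer the corresponding questions for $q$-ary PSCs. We know of no earlier gap to the Holevo limit for BPQM that is uniform over check-regular ensembles.

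By channel duality [5], BPQM density evolution is a classical reconstruction problem [6, 7], and we use this description throughout. Duality exchanges the two node types, so it does not reduce our question to the setting of [9].

Several tools are adapted from classical work:

- Section 3 combines the matching principle of [10] with the potential of [11], and includes a form of Gallager's degree bound [12].
- Deducing low-degree fractions from a matching condition goes back to work on Raptor codes [13, 14].
- The factor $q-4$ in Section 4 is the one Sly found for Potts reconstruction [15].
- Section 5 uses a freezing recursion of the kind studied in [16]. Heavy-tailed check degrees were used for a related large-alphabet recursion in [17].

**Contributions.** Let $1-h$ be the Holevo information in $q$-ary symbols, and let $R$ be the design rate.

- Theorem 7 proves $1-h-R\ge c\kappa^{-C}$ for every ensemble that succeeds on a given PSC with $0<h<1$. For $q=3$ it requires either no degree-two variables or $\operatorname{Re}g_1^3\ge0$, where $g_1$ is the overlap. Every channel family tabulated in [1] is covered. For $q=2$, closing the gap would require a negative fraction of degree-six variable nodes.
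- Theorem 10 gives an exact trade-off for flat PSCs as $h\to0$. With spread at most $\kappa$ and variable degrees at least $k\ge2$, the least value of $(1-R)/h$ tends to
$$1+(k-1)\zeta^k,\qquad\text{where }\zeta\in(0,1]\text{ solves }\ 1+(k-1)\zeta^k=\kappa k\zeta^{k-1}.$$
In this limit, the check-regular ensembles covered by [1] lose a factor of at least three in redundancy.
- Theorem 11 gives, for every prime $q$ and all $R_0,\delta>0$ with $R_0+\delta<1$, one ensemble of rate at least $R_0$ that succeeds on every PSC with $1-h\ge R_0+\delta$. The decoder of [1] has vanishing block error on all these channels.

The lower bounds concern the BPQM success region. They do not apply to arbitrary quantum decoders.

**Organization.** Section 2 describes density evolution through random eigen lists. Section 3 shows that a small gap forces density evolution to move slowly. Section 4 shows that it cannot move slowly near the perfect channel, which proves the general lower bound. Section 5 treats flat channels, and Section 6 gives the construction. Appendix A contains the ternary calculation.

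## 2 Preliminaries

### 2.1 Notation

Throughout, $q$ is prime and $\omega=e^{2\pi i/q}$. Vectors are indexed by $\mathbb F_q$ and multiplied entrywise. We write $\overline v$ for the average entry of $v$, and $\|v\|$ for its Euclidean norm.

An ensemble has node-perspective degree polynomials $L(z)=\sum_{i\ge1}L_iz^i$ for variables and $P(z)=\sum_{j\ge1}P_jz^j$ for checks. Its edge coefficients are independent and uniform on $\mathbb F_q^\times$. Put
$$\bar d=P'(1),\qquad 1-R=\frac{L'(1)}{\bar d},\qquad \eta(z)=\frac{L'(z)}{L'(1)}=\sum_i\eta_iz^{i-1},\qquad \gamma(z)=\frac{P'(z)}{\bar d}=\sum_j\gamma_jz^{j-1}.$$
If $d_{\max}$ is the largest check degree, the spread is $\kappa=d_{\max}/\bar d$.

### 2.2 Symmetric pure-state channels and messages

A symmetric PSC $W$ has a circulant Gram matrix with first row $(g_a)$. Its eigen list $\lambda_j=\sum_ag_a\omega^{aj}$ is nonnegative and satisfies $\overline\lambda=1$. Its Holevo information is the entropy of $\lambda/q$ [3, Lemma 8]. In $q$-ary symbols this equals $1-h$, where $h=\overline{\lambda\log_q\lambda}$. We regard $g=g_1$ as a linear function of $\lambda$.

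We use the following node rules from [3, Lemmas 12 and 13] and [1, Section 3].

- A bit node multiplies Gram entries. It sends $\lambda,\lambda'$ to the list $q^{-1}\sum_i\lambda_i\lambda'_{j-i}$.
- A check node produces a herald $a$ with probability $p_a=q^{-2}\sum_j\lambda_{a+j}\lambda'_j$, together with the list $\lambda_{a+j}\lambda'_j/(qp_a)$.
- An edge coefficient $a$ replaces $\lambda_j$ by $\lambda_{aj}$.

A cyclic shift of the list gives a unitarily equivalent channel. Since the edge coefficients are uniform, we may therefore symmetrize over all affine relabelings.

**Definition 1.** A *message* is a probability law on eigen lists that is invariant under $j\mapsto aj+b$ for all $a\ne0$ and $b$. For a message $x$, put
$$H(x)=\mathbb E_x\,\overline{\lambda\log_q\lambda},\qquad T(x)=\mathbb E_x|g|^2 .$$

Let $\lambda\sim x$ and $\lambda'\sim y$ be independent. Write $x\circledast y$ for the law of the bit-node output. By shift invariance, the law $x\boxplus y$ of the check-node output satisfies
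$$\mathbb E_{x\boxplus y}f=\mathbb E\,\tilde f(\lambda\lambda'),\qquad\text{where }\ \tilde f(v)=\overline v\,f(v/\overline v),\quad \tilde f(0)=0. \tag{1}$$
We extend $H$ linearly, and both products bilinearly, to signed measures.

The *perfect* message $\mathsf p$ is the point mass at the all-ones list $\mathbf 1$. The *useless* message $\mathsf u$ is supported on lists with one nonzero entry. They are the identities for $\boxplus$ and $\circledast$, respectively.

Each message also describes a classical experiment. A hidden symbol $S$ is uniform on $\mathbb F_q$, and one observes $\lambda$ with conditional law $\lambda_S\,x(d\lambda)$. The posterior of $S$ is $\lambda/q$, so $H(x)=I(S;\lambda)/\ln q$. The product $\boxplus$ pools conditionally independent observations of one symbol. The product $\circledast$ observes two independent symbols and estimates their sum.

Write $x\succeq x'$ if the experiment $x'$ is a degraded version of $x$. Thus $\mathsf u\succeq x\succeq\mathsf p$.

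**Lemma 2.** The following hold, with $K$ depending only on $q$.

(i) Mixtures and both products preserve $\succeq$. If $x\succeq x'$, there is a coupling with $\mathbb E[\lambda\mid\lambda']=\lambda'$. Consequently $T(x)\ge T(x')$ and
$$K^{-1}\,\mathbb E\|\lambda-\lambda'\|^2\le H(x)-H(x')\le K\big(\mathbb E\|\lambda-\lambda'\|^2\big)^{1/4}.$$

(ii) $H(x\circledast y)+H(x\boxplus y)=H(x)+H(y)$.

(iii) If $x\succeq x'$ and $y\succeq y'$, then
$$[x-x',y-y']:=H\big((x-x')\circledast(y-y')\big)=-H\big((x-x')\boxplus(y-y')\big)\ge0 .$$

(iv) The moments $\mathbb E|g|^{2k}$ multiply under $\circledast$. Moreover,
$$\mathbb E\lambda_a^2=1+(q-1)T,\qquad \mathbb E\lambda_a\lambda_b=1-T\quad(a\ne b),\qquad \frac{(q-1)T}{2q}\le H\ln q\le(q-1)T .$$

*Proof.* (i) Degrading an input degrades the combined experiment. The posteriors before and after degradation give the coupling. On $[0,q]$, the function $z\ln z$ is strongly convex and Hölder continuous with exponent $1/2$.

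(ii) Apply the chain rule to the pair $(S_1+S_2,S_1)$. Given the sum, an observation of $S_2$ is an affinely relabeled observation of $S_1$.

(iii) Let $O_1,O_2$ be conditionally independent observations of one symbol, with degraded versions $O_1',O_2'$. By (ii), $H(x\circledast y)\ln q=I(O_1;O_2)$. The mixed difference of this quantity is $I(O_1;O_2\mid O_1',O_2')\ge0$. The second equality also follows from (ii).

(iv) Gram entries multiply at a bit node. The second moments follow from Parseval's identity, $\overline\lambda=1$, and affine invariance. Finally, $(z-1)^2/(2q)\le z\ln z-z+1\le(z-1)^2$ on $[0,q]$. ∎

### 2.3 Density evolution

Let $x_0$ be the symmetrized eigen list of $W$, so that $H(x_0)=h$, and put $\theta=T(x_0)$. In $P(x)$ and $\gamma(x)$, powers are taken with $\boxplus$. In $L(y)$ and $\eta(y)$, they are taken with $\circledast$. Density evolution is
$$y_{-1}=\mathsf u,\qquad x_t=x_0\circledast\eta(y_{t-1}),\qquad y_t=\gamma(x_t). \tag{2}$$
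Both sequences decrease in the order $\succeq$.

The average fidelity of [1, Appendix A] is $\mathbb E_{x_t}|g|$. Hence $W$ lies in the success region $\mathrm{Reg}(\gamma,\eta)$ exactly when $T(x_t)\to0$, or equivalently $H(x_t)\to0$. The *gap* is
$$\Delta=1-h-R .$$

In Sections 3 and 4 we assume $0<h<1$. Since $q$ is prime, the overlaps of $W$ then satisfy $|g_a|<1$ for all $a\ne0$, and $0<\theta<1$. Success forces $\eta_1=0$, because $T(x_t)\ge\theta\eta_1$. In those sections, $K$ denotes constants that depend only on $W$.

## 3 Slow Density Evolution Near the Holevo Limit

This section shows that the gap bounds the progress of every single iteration. We first write the gap as a sum of nonnegative losses. We then bound each step by its loss.

For $x\succeq x'$, define
$$D_j(x,x')=H(x^{\boxplus j})-H(x'^{\boxplus j})-jH\big((x-x')\boxplus x^{\boxplus(j-1)}\big).$$
Put $\psi(i)=H(x^{\boxplus j})-H(x'^{\boxplus i}\boxplus x^{\boxplus(j-i)})$ for $0\le i\le j$. By Lemma 2(iii), $\psi$ is convex, and $\psi(0)=0$. Therefore
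$$D_j=\psi(j)-j\psi(1)\ge\psi(2n)-2\psi(n)\ge0\qquad(0\le2n\le j). \tag{3}$$

**Lemma 3.** If $W\in\mathrm{Reg}(\gamma,\eta)$, then
$$\frac{\Delta}{1-R}\ge1-H(P(x_0))+\sum_{t\ge0}\sum_jP_jD_j(x_t,x_{t+1}).$$
In particular, $\Delta>0$ and $1-R\ge h$.

*Proof.* Define
$$V(x,y)=(1-R)H(P(x))-H\big(x_0\circledast L(y)\big)-L'(1)\big(H(x)-H(x\circledast y)\big).$$
Then $V(x_0,\mathsf u)=\Delta-(1-R)\big(1-H(P(x_0))\big)$, and success gives $V(x_t,y_t)\to0$.

Write $y=y_{t-1}$ and $y'=y_t$. Telescoping the powers and using (2),
$$V(x_t,y)-V(x_t,y')=\sum_iL_i\sum_{n=0}^{i-1}\Big[y-y',\ x_0\circledast\big(y^{\circledast(i-1)}-y'^{\circledast n}\circledast y^{\circledast(i-1-n)}\big)\Big]\ge0 .$$
Lemma 2(ii) and the identity $L'(1)\gamma_j=(1-R)jP_j$ give
$$V(x_t,y_t)-V(x_{t+1},y_t)=(1-R)\sum_jP_jD_j(x_t,x_{t+1}).$$
Summing over $t$ proves the inequality.

For a product $v$ of $j$ independent lists from $x_0$, we have $\mathbb Ev_0v_1=(1-\theta)^j>0$. Hence $H(x_0^{\boxplus j})<1$ for every $j$, and so $\Delta>0$. ∎

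**Lemma 4.** If $W\in\mathrm{Reg}(\gamma,\eta)$, then for each $t\ge0$ the messages $y_t$ and $y_{t+1}$ have a coupling with
$$\mathbb E\|\lambda-\lambda'\|\le K(\kappa\Delta)^{1/16}.$$

*Proof.* Put $x=x_t$, $x'=x_{t+1}$ and $e_n=x^{\boxplus n}-x'^{\boxplus n}$. Fix $j\ge2$, and let $n$ be either $\lfloor(j-1)/2\rfloor$ or $\lceil(j-1)/2\rceil$. Then $j-2n\in\{0,1,2\}$.

Take conditionally independent observations $O_1,O_2$ of type $x^{\boxplus n}$, with degraded versions $O_1',O_2'$ of type $x'^{\boxplus n}$. Let $O_3$ consist of $j-2n$ further observations of type $x$. By (3) and the chain rule,
$$D_j\ln q\ge I(O_1;O_2\mid O_1',O_2',O_3).$$

We evaluate this under a reference law that makes the three groups independent. Let $(v,v')$ and $(w,w')$ be the two coupled pairs of lists, and let $\pi$ be the product of the lists in $O_3$. Put
$$Z_{11}=\overline{\pi vw},\qquad Z_{10}=\overline{\pi vw'},\qquad Z_{01}=\overline{\pi v'w},\qquad Z_{00}=\overline{\pi v'w'} .$$
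The conditional mutual information is the relative entropy between the densities $Z_{11}$ and $Z_{10}Z_{01}/Z_{00}$. All four $Z$'s are bounded, and all vanish almost surely where $Z_{00}$ does. The inequality $a\ln(a/b)-a+b\ge(a-b)^2/(2\max\{a,b\})$ therefore gives
$$KD_j\ge\mathbb E(Z_{11}Z_{00}-Z_{10}Z_{01})^2 .$$

Write $v^{ab}=v_av'_b-v_bv'_a$, and define $w^{ab}$ in the same way. By the Cauchy–Binet formula,
$$Z_{11}Z_{00}-Z_{10}Z_{01}=q^{-2}\sum_{a<b}\pi_a\pi_b\,v^{ab}w^{ab}.$$
Expand the expected square. Each term has the form $\mathbb E[\pi_a\pi_b\pi_c\pi_d]\,(\mathbb E\,v^{ab}v^{cd})^2$ and is nonnegative, so we may keep only the diagonal terms. Since $T(x)\le\theta$, Lemma 2(iv) gives $\mathbb E\pi_a^2\pi_b^2\ge(1-\theta)^4$. Also $v_a-v'_a=q^{-1}\sum_bv^{ab}$. It follows that
$$KD_j\ge\big(\mathbb E\|v-v'\|^2\big)^2,\qquad\text{and hence}\qquad H(e_n)\le KD_j^{1/8}.$$

Let $n,n'$ be the two choices above, so that $n+n'=j-1$. Then
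$$e_{j-1}=e_n\boxplus x^{\boxplus n'}+x'^{\boxplus n}\boxplus e_{n'} .$$
For any message $z$, Lemma 2(iii) applied to $z\succeq\mathsf p$ gives $H(e_n\boxplus z)\le H(e_n)$. Thus $H(e_{j-1})\le KD_j^{1/8}$.

Finally, $\gamma_j\le\kappa P_j$. Jensen's inequality and Lemma 3 give $H(y_t)-H(y_{t+1})\le K(\kappa\Delta)^{1/8}$, and Lemma 2(i) completes the proof. ∎

## 4 A Lower Bound on the Gap

If every step is small, a successful trajectory is almost stationary at every reliability level. Near the perfect channel, this determines the first few coefficients of $\eta$. We compute them and find that they cannot all be nonnegative.

### 4.1 Expansion of the check-node rule

Fix a message $x$. Put $\xi=\lambda-\mathbf 1$ and $\mu_p=\mathbb E_x\|\xi\|^p$. For a function $G$ on nonnegative vectors, define
$$\mathcal LG(v)=\mathbb E_xG(v\lambda)-G(v),\qquad \mathcal D^\alpha G(v)=\partial_\xi^\alpha G\big(v(\mathbf 1+\xi)\big)\big|_{\xi=0},\qquad \mathcal L_\circ=\sum_{2\le|\alpha|\le9}\frac{\mathbb E_x\xi^\alpha}{\alpha!}\,\mathcal D^\alpha .$$

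**Lemma 5.** Let $f$ be a polynomial with $f(\mathbf 1)=0$. If $d_{\max}\mu_2\le1$, then
$$\mathbb E_{\gamma(x)}f=\gamma'(1)\,\mathbb E_xf+\sum_{r=2}^5\frac{\gamma^{(r)}(1)}{r!}(\mathcal L_\circ^r\tilde f)(\mathbf 1)+O\big((d_{\max}\mu_2)^6+d_{\max}^2\mu_2\mu_{10}\big).$$
The implied constant depends only on $q$ and $f$.

*Proof.* Let $\|G\|_n$ be the supremum of $|\mathcal D^\alpha G(v)|/\overline v$ over $v\ne0$ and $|\alpha|\le n$. By homogeneity, these norms are finite for $\tilde f$.

The operators $\mathcal D^\alpha$ commute with $\mathcal L$, and $\mathbb E\xi=0$. Use Taylor's theorem when $\|\xi\|\le1/2$, and the boundedness of $\lambda$ otherwise. This gives
$$\|\mathcal LG\|_n=O\big(\mu_2\|G\|_{n+2}\big),\qquad \|(\mathcal L-\mathcal L_\circ)G\|_n=O\big(\mu_{10}\|G\|_{n+10}\big).$$
Also $\|(1+\mathcal L)G\|_0\le\|G\|_0$, because $\mathbb E\,\overline{v\lambda}=\overline v$.

By (1), $\mathbb E_{x^{\boxplus n}}f=((1+\mathcal L)^n\tilde f)(\mathbf 1)$. After the binomial terms of order at most five, the remainder is a sum of $\binom n6$ terms of the form $(1+\mathcal L)^i\mathcal L^6\tilde f$. It is therefore $O((n\mu_2)^6)$.

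For $2\le r\le5$, replacing $\mathcal L^r$ by $\mathcal L_\circ^r$ changes the value by $O(\mu_2^{r-1}\mu_{10})$. Averaging over $n=j-1$ with weights $\gamma_j$ proves the claim. ∎

### 4.2 Inequalities for the check degrees

The check degrees enter the expansion through
$$\Lambda=\frac{\gamma''(1)}{\gamma'(1)},\qquad z_r=\frac{\gamma^{(r)}(1)}{\gamma'(1)\Lambda^{r-1}} .$$
Draw $j$ with probability proportional to $j(j-1)P_j$, and let $N=j-2$. Then $\Lambda=\mathbb EN$, and $\Lambda^nz_{n+1}$ is the $n$th factorial moment of $N$. In particular $z_2=1$. Both $\Lambda$ and $\gamma'(1)$ lie in $[\bar d-2,\kappa\bar d]$.

**Lemma 6.** If $\Lambda\ge1000$, then $z_3\ge0.999$, $z_4\ge0.997\max\{1,z_3,z_3^2\}$, and
$$\Gamma:=\tfrac{227}{15}z_5-26z_4-\tfrac{25}3z_3^2+35z_3-14\ge\tfrac12 .$$

*Proof.* Let $M_n=\mathbb E(N/\Lambda)^n$. Then $1\le M_2\le M_2^2\le M_3\le M_4$, and
$$M_n-\tbinom n2M_{n-1}/\Lambda\le z_{n+1}\le M_n .$$
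These inequalities give the first two claims.

Let $\Gamma_0$ be $\Gamma$ with each $z_{n+1}$ replaced by $M_n$. Put $U=N/\Lambda-1\ge-1$ and $V=\mathbb EU^2$. Expanding both sides shows that
$$15\,\Gamma_0=200\,\mathbb E(U^2+U-V)^2+118\,\mathbb E[U^2(1+U)]+149V+75V^2+27(1+\mathbb EU^4).$$
Hence $\Gamma_0\ge\frac95(1+\mathbb EU^4)$. Since $\Gamma\ge\Gamma_0-126M_4/\Lambda$ and $M_4\le8(1+\mathbb EU^4)$, the last claim follows. ∎

### 4.3 The gap theorem

**Theorem 7.** There is an absolute constant $C$ with the following property. For every prime $q$ and every symmetric $q$-ary PSC $W$ with $0<h<1$, there is $c>0$ such that
$$\Delta\ge c\,\kappa^{-C}$$
for every finite-support ensemble with $W\in\mathrm{Reg}(\gamma,\eta)$, provided that at least one of these conditions holds:

- (a) $q\ne3$;
- (b) $\eta_2=0$;
- (c) $q=3$ and the overlap of $W$ satisfies $\operatorname{Re}g_1^3\ge0$.

*Proof.* Put $\varepsilon=\Delta^{1/96}$. Write $\tilde O(a)$ for a quantity whose modulus is at most $K\kappa^{C'}a$, where $C'$ is absolute. We must show that $1=\tilde O(\varepsilon)$. We may therefore assume that any particular $\tilde O(\varepsilon)$ term is as small as we wish.

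If $\bar d<1002$, at least half of the checks have degree at most $2004$. Lemma 3 then gives $\Delta\ge h\big(1-H(x_0^{\boxplus2004})\big)/2$, which is a positive constant. So assume $\bar d\ge1002$. Then Lemma 6 applies, and $z_r=\tilde O(1)$ for $r\le5$.

**Step 1: five almost stationary times.** Define
$$B(z)=\Lambda\theta\,\eta\big(\gamma'(1)z/\Lambda\big)=\sum_{n\ge1}B_nz^n .$$
Each $B_n$ is a positive multiple of $\eta_{n+1}$. Since $\eta_i\le i/(h\bar d)$, we have $0\le B_n\le(K\kappa)^{n+1}$.

At a time $t\ge1$, put
$$s[f]=\Lambda\,\mathbb E_{x_t}f,\qquad m[f]=\frac{\Lambda}{\gamma'(1)}\,\mathbb E_{y_t}f .$$
Abbreviate $s_k=s[|g|^{2k}]$, $m_k=m[|g|^{2k}]$ and $s=s_1$.

By Lemma 4, each fixed moment $m[f]$ changes by $\tilde O(\varepsilon^6)$ in one iteration. We also have $T(y_0)\ge(1-\gamma_1)\theta\ge\theta/2$ and $T(y_t)\to0$. Hence, for each $i=1,\dots,5$, there is a time at which $m_1=i\varepsilon+\tilde O(\varepsilon^6)$. All estimates below are made at these five times.

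Let $\nu_k=\mathbb E_{x_0}|g|^{2k}/\theta$. Then $\nu_1=1$, and $\nu_k<1$ for $k\ge2$. The bit-node rule gives
$$s_k=\nu_kB(m_k)+\tilde O(\varepsilon^6). \tag{4}$$
In particular $s=\tilde O(\varepsilon)$. Parseval's identity and affine invariance give $\Lambda\mu_{2k}\le Ks_k$. Lemma 5 now reads
$$m[f]=s[f]+\sum_{r=2}^5\frac{z_r}{r!}\big((\Lambda\mathcal L_\circ)^r\tilde f\big)(\mathbf 1)+\tilde O\big(\varepsilon^6+\varepsilon\Lambda\mu_{10}\big). \tag{5}$$
Thus $m_1=s+\tilde O(\varepsilon^2)$, and comparison with (4) yields
$$B_1=1+\tilde O(\varepsilon). \tag{6}$$
In case (b) we have $B_1=0$, so that case is proved.

**Step 2: higher moments are smaller.** We claim that $s_k,m_k=\tilde O(\varepsilon^k)$ for $k\le5$. Let $k\ge2$, and assume the claim for smaller indices. The Cauchy–Schwarz inequality and the boundedness of $\xi$ give
$$\Lambda\mu_p=\tilde O\big(\varepsilon^{\min\{p/2,\,k-1\}}\big)\qquad(2\le p\le10).$$

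For $f=|g|^{2k}$, the function $\tilde f$ vanishes to order $2k$ at $\mathbf 1$. A product of $r\ge2$ derivatives in (5) therefore contributes only if its total order is at least $2k$. Every such contribution is $\tilde O(\varepsilon^k)$, so $m_k=s_k+\tilde O(\varepsilon^k)$.

Since $m_k\le m_1$, equations (4) and (6) give $s_k=\nu_k(1+\tilde O(\varepsilon))m_k+\tilde O(\varepsilon^6)$. The claim follows because $\nu_k<1$.

In particular, $\Lambda\mu_p=\tilde O(\varepsilon^{p/2})$ for $2\le p\le10$, and the error in (5) is $\tilde O(\varepsilon^6)$.

**Step 3: matching coefficients.** Suppose that, for some $d\le5$,
$$m_1=s+\alpha_2s^2+\dots+\alpha_ds^d+\tilde O(\varepsilon^{d+1/2}), \tag{7}$$
with the same coefficients $\alpha_n=\tilde O(1)$ at all five times.

Let $Q(z)$ be the part of degree at most $d$ of $B(z+\alpha_2z^2+\dots+\alpha_dz^d)-z$. Then $Q(0)=0$. By (4), $Q=\tilde O(\varepsilon^{d+1/2})$ at five points $i\varepsilon+\tilde O(\varepsilon^2)$. Interpolation shows that every coefficient of $Q$ is $\tilde O(\varepsilon^{1/2})$.

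Solving successively for the $B_n$ gives
$$0\le B_n=A_n+\tilde O(\varepsilon^{1/2})\qquad(2\le n\le d), \tag{8}$$
where the $A_n$ are the coefficients of the inverse series:
$$\begin{aligned}
A_2&=-\alpha_2,\qquad A_3=2\alpha_2^2-\alpha_3,\qquad A_4=-\alpha_4+5\alpha_2\alpha_3-5\alpha_2^3,\\
A_5&=-\alpha_5+6\alpha_2\alpha_4+3\alpha_3^2-21\alpha_2^2\alpha_3+14\alpha_2^4 .
\end{aligned}$$
It now suffices to find a combination of the $A_n$, with nonnegative $\tilde O(1)$ weights, that is at most a negative absolute constant.

**Step 4: $q\ge5$.** By invariance, we may compute $m_1$ using $f=\overline{\xi^2}/(q-1)$. For two independent inputs, put $w=\overline{\xi\xi'}$. Then
$$(q-1)\tilde f(\lambda\lambda')=\frac{\overline{(1+\xi)^2(1+\xi')^2}}{1+w}-(1+w).$$
The part of bidegree $(2,2)$ is $\overline{\xi^2\xi'^2}-3w^2$. By Lemma 2(iv), its expectation is $\big((q-1)^2-3(q-1)\big)T(x_t)^2$.

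All other terms of the sum in (5) are $\tilde O(\varepsilon^{5/2})$. So (7) holds with $d=2$ and $\alpha_2=(q-4)/2$. This gives $A_2\le-1/2$.

**Step 5: $q=2$.** Here $\lambda=(1+g,1-g)$ with $g$ real. Put $X=g^2$. For a polynomial $f$ in $X$, let $\mathcal G_kf$ be the coefficient of $g'^{2k}$ in
$$(1+gg')\,f\Big(\frac{g+g'}{1+gg'}\Big).$$
Then $\Lambda\mathcal L_\circ$ acts as $\sum_{k=1}^4s_k\mathcal G_k$. The operators $\mathcal G_k$ commute, because multiplication of lists does. The value $(\mathcal G_kf)(0)$ is the coefficient of $X^k$ in $f$.

For $\mathcal G=\mathcal G_1$, we have
$$\mathcal G=\tfrac12(1-g^2)^2\partial_g^2,\qquad \mathcal GX^k=k(2k-1)X^{k-1}(1-X)^2 .$$
Iteration gives the values of $(\mathcal G^nX^k)(0)$ that we need:

| | $n=1$ | $n=2$ | $n=3$ | $n=4$ | $n=5$ |
|---|---|---|---|---|---|
| $k=1$ | $1$ | $-2$ | $10$ | $-104$ | $1816$ |
| $k=2$ | $0$ | $6$ | $-84$ | $1608$ | |
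| $k=3$ | $0$ | $0$ | $90$ | | |

The value is zero when $k>n$. After evaluation at zero, $\mathcal G_2$ therefore agrees with $(\mathcal G^2+2\mathcal G)/6$, and $\mathcal G_3$ agrees with $(\mathcal G^3+14\mathcal G^2+18\mathcal G)/90$. By commutativity, these substitutions are also valid inside products. Finally, $(\mathcal G_4\mathcal GX)(0)=0$. Equation (5) becomes
$$\begin{aligned}
m_1={}&s-s^2+ss_2-s_2^2+s_2s_3+z_3\big(\tfrac53s^3-7s^2s_2+20ss_2^2+3s^2s_3\big)\\
&+z_4\big(-\tfrac{13}3s^4+\tfrac{134}3s^3s_2\big)+\tfrac{227}{15}z_5s^5+\tilde O(\varepsilon^6),\\
m_2={}&s_2+3s^2-12ss_2+6ss_3+18s_2^2+z_3\big(-14s^3+120s^2s_2\big)+67z_4s^4+\tilde O(\varepsilon^5),\\
m_3={}&s_3+15ss_2+15z_3s^3+\tilde O(\varepsilon^4).
\end{aligned}$$

Put
$$\tau=\frac{\nu_2B_1}{1-\nu_2B_1},\qquad \sigma=\frac{\nu_3B_1}{1-\nu_3B_1},\qquad \beta=\frac{B_2}{B_1}.$$
By (6), these numbers are nonnegative and $\tilde O(1)$. Up to errors $\tilde O(\varepsilon^6)$, equation (4) says that
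$$s_2=\tau(m_2-s_2+\beta m_2^2),\qquad s_3=\sigma(m_3-s_3).$$
Successive substitution gives $s_2=b_2s^2+b_3s^3+b_4s^4+\tilde O(\varepsilon^5)$ and $s_3=c_3s^3+\tilde O(\varepsilon^4)$, where
$$\begin{aligned}
b_2&=3\tau,\qquad b_3=-36\tau^2-14z_3\tau,\qquad c_3=15\sigma(3\tau+z_3),\\
b_4&=\tau\big(-12b_3+6c_3+18b_2^2+120z_3b_2+67z_4+\beta(b_2+3)^2\big).
\end{aligned}$$
Thus (7) holds with $d=5$ and
$$\begin{aligned}
\alpha_2&=-1,\qquad \alpha_3=\tfrac53z_3+3\tau,\qquad \alpha_4=-\tfrac{13}3z_4-35z_3\tau-45\tau^2,\\
\alpha_5&=\tfrac{227}{15}z_5+b_4-2b_2b_3+b_2c_3+z_3(-7b_3+20b_2^2+3c_3)+\tfrac{134}3z_4b_2 .
\end{aligned}$$

Since $A_2=1$, equations (6) and (8) give $\beta=1+\tilde O(\varepsilon^{1/2})$. We may therefore set $\beta=1$ in $A_5$ without affecting (8). The result is
$$-A_5=\Gamma+\big(201z_4+98z_3^2-240z_3+72\big)\tau+(1044z_3-279)\tau^2+819\tau^3+45\sigma(3\tau+z_3)^2 .$$
By Lemma 6, $\Gamma\ge1/2$ and every other term is nonnegative. Hence $A_5\le-1/2$.

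Steps 4 and 5 prove case (a). Appendix A gives the calculation for case (c). ∎

**Corollary 8.** Under the hypotheses of Theorem 7, every check-regular ensemble has $R\le1-h-c$, whatever its degrees. An ensemble with gap $\Delta$ has $d_{\max}\ge(c/\Delta)^{1/C}$.

*Proof.* Use $\kappa=1$ for the first statement and $\kappa\le d_{\max}$ for the second. ∎

The erasure channel is a mixture of $\mathsf u$ and $\mathsf p$. It has $\nu_k=1$ for all $k$, so Step 2 does not apply to it, in agreement with [8].

## 5 The Exact Trade-off for Flat Channels

The proof of Theorem 7 gives a small constant. This section shows that the true loss can be a large multiple of the Holevo redundancy, and determines that multiple.

A PSC is *flat* if its eigen list equals $q/r$ on a set of $r<q$ symbols and vanishes elsewhere. Then $q^h=q/r$. These are the channels of [1, Appendix E] at satisfaction ratio one, with an arbitrary set of $r$ satisfying values. We consider the limit $h\to0$, which forces $q\to\infty$. One example is $r=\lfloor q/2\rfloor$.

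**Lemma 9.** For any messages $x^{(1)},\dots,x^{(n)}$,
$$T\big(x^{(1)}\boxplus\dots\boxplus x^{(n)}\big)\le\frac{4(\Pi-1)}{q-1},\qquad\text{where }\ \Pi=\prod_i\big(1+(q-1)T(x^{(i)})\big).$$

*Proof.* Let $v$ be the product of independent lists from these messages, and put $Z=\overline v$. Lemma 2(iv) gives $\mathbb E\,\overline{v^2}=\Pi$, $\mathbb EZ=1$ and $\operatorname{Var}Z\le(\Pi-1)/q$.

By (1), the output satisfies $(q-1)T=\mathbb E\big[(\overline{v^2}-Z^2)/Z\big]$. The event $Z\ge1/2$ contributes at most $2(\Pi-1)$. On its complement, the integrand is at most $qZ\le q/2$. By Chebyshev's inequality, that event also contributes at most $2(\Pi-1)$. ∎

For an integer $k\ge2$, the function
$$\varphi(z)=\frac{1+(k-1)z^k}{kz^{k-1}}$$
decreases strictly from $\infty$ to $1$ on $(0,1]$.

**Theorem 10.** Fix $k\ge2$ and $\kappa\ge1$, and let $\zeta\in(0,1]$ satisfy $\varphi(\zeta)=\kappa$. For a flat PSC $W$, consider the finite-support ensembles that have variable degrees at least $k$, spread at most $\kappa$, and $W\in\mathrm{Reg}(\gamma,\eta)$. Let $\varrho(W)$ be the infimum of $1-R$ over these ensembles. Then
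$$\frac{\varrho(W)}h\longrightarrow1+(k-1)\zeta^k\qquad\text{as }h\to0,$$
uniformly over primes $q$ and flat channels.

The limit equals $k$ at $\kappa=1$. As $\kappa\to\infty$, its excess over one is asymptotic to $(k-1)(k\kappa)^{-k/(k-1)}$.

*Proof.* **Lower bound.** Let $p_t$ be the probability under $y_t$ that the list has exactly one nonzero entry. Then $p_{-1}=1$, and $x_{t+1}$ is a mixture that gives weight $\eta(p_t)$ to $x_0$.

An observation of type $x_0$ confines the hidden symbol to a set of size $r$. By affine invariance, any other given symbol lies in this set with probability $(r-1)/(q-1)\le q^{-h}$.

Put $b=\min\{\ln q,h^{-1/2}\}$, so that $b\to\infty$ and $bh\to0$. After $n$ observations of type $x_0$, some wrong symbol survives with probability at most
$$\min\{1,q^{1-hn}\}\le\min\{1,e^{b(1-hn)}\}.$$
At a check of degree $j$, the number $n$ is binomial with parameters $j-1$ and $\eta(p_t)$. Hence
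$$1-p_{t+1}\le\sum_j\gamma_j\min\Big\{1,\ \exp\big(b-(j-1)\eta(p_t)(1-e^{-bh})\big)\Big\}.$$

Let $J$ have law $(\gamma_j)$, and let $E$ be an independent standard exponential variable. Put $M=(b+E)/(1-e^{-bh})$. The right side above equals $\Pr\{(J-1)\eta(p_t)\le M\}$. Since $\eta\le1$,
$$1-p_{t+1}\le\Pr\{(M+1)/J\ge\eta(p_t)\}.$$

Suppose that $\Pr\{(M+1)/J\ge\eta(z)\}\le1-z$ for some $z\in(0,1)$. Induction would give $p_t\ge z$ for all $t$, contradicting success. Therefore $(M+1)/J$ stochastically dominates $\eta(U)$, where $U$ is uniform on $[0,1]$.

Put $a(z)=h\kappa\bar d\,\eta(z)$. We have $M\ge1/h$, $J\le\kappa\bar d$ and $\mathbb E[1/J]=1/\bar d$. Consequently,
$$\int_0^1\max\{a,1\}\le\kappa h\,\mathbb E[M+1]=\kappa+o(1),\qquad\text{while}\qquad\int_0^1a=\frac{\kappa h}{1-R}. \tag{9}$$

Let $z_*$ be the largest point of $(0,1]$ with $a(z_*)\le1$. The ratio $a(z)/z^{k-1}$ is nondecreasing. Thus $a(z)\le(z/z_*)^{k-1}$ for $z\le z_*$, and the reverse inequality holds for $z_*<z\le1$. It follows that
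$$\int_0^1\max\{a,1\}\ge\varphi(z_*),\qquad \int_0^1\big(\max\{a,1\}-a\big)\ge\Big(1-\frac1k\Big)z_* .$$
By (9), the first inequality gives $z_*\ge\zeta-o(1)$. The second then gives
$$\frac{\kappa h}{1-R}\le\kappa-\Big(1-\frac1k\Big)\zeta+o(1)=\frac1{k\zeta^{k-1}}+o(1).$$
Since $\kappa k\zeta^{k-1}=1+(k-1)\zeta^k$, this is the required bound.

**Construction.** Fix $\delta\in(0,1)$. If $\kappa>1$, fix $\zeta'\in(\zeta,1]$, and if $\kappa=1$, put $\zeta'=1$. In this part, $K$ depends only on $k$, $\delta$ and $\zeta'$.

Give every variable node degree $k$. Let $(\gamma_j)$ be the law of
$$J=\Big\lfloor\frac{1-\delta}{h\max\{U,\zeta'\}^{k-1}}\Big\rfloor .$$
The spread tends to $\varphi(\zeta')$, and it equals one when $\zeta'=1$. So it is at most $\kappa$ for small $h$. Moreover,
$$\frac{1-R}h=\frac kh\,\mathbb E\frac1J\longrightarrow\frac{1+(k-1)\zeta'^k}{1-\delta}.$$
It suffices to prove success for small $h$, and then let $\delta\to0$ and $\zeta'\to\zeta$.

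We have $(q-1)\theta=q^h-1$ and $d_{\max}\le K/h$. Therefore
$$d_{\max}(q^h-1)\le Kq^h\ln q=q^{o(1)}. \tag{10}$$

Put $\upsilon=q^{-\delta/4}$. Starting from $\hat p_{-1}=1$, we construct numbers $\hat p_t$ and messages $y_t'$ such that
$$y_t\preceq\hat p_t\,\mathsf u+(1-\hat p_t)y_t',\qquad T(y_t')\le\upsilon .$$
If this holds at time $t$, then $x_{t+1}\preceq\hat p_t^{\,k-1}x_0+(1-\hat p_t^{\,k-1})x'$ for a message $x'$ with $T(x')\le\theta\upsilon$.

Feed this mixture to a check node, and let $n$ count the inputs of type $x_0$. If $hn\le1-\delta/2$, then (10) gives $\Pi\le2q^{1-\delta/2}$ in Lemma 9. The output then has $T\le\upsilon$. Otherwise, we bound the output by $\mathsf u$. So we may take $\hat p_{t+1}=\Pr\{hn>1-\delta/2\}$.

Choose $\rho<1$ with $(1-\delta)\rho^{1-k}=1-3\delta/4$. For each value $U\ge\rho\hat p_t$, the variable $hn$ has conditional mean at most $1-3\delta/4$ and conditional variance at most $Kh\hat p_t$. Chebyshev's inequality gives
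$$\hat p_{t+1}\le(\rho+Kh)\hat p_t .$$
For small $h$, it follows that $\hat p_t\to0$, so $T(y_t)\le2\upsilon$ for some $t$. From that time on, Lemma 9 and (10) give
$$T(y_{t+1})\le\frac4{q-1}\Big(e^{d_{\max}(q^h-1)T(y_t)}-1\Big)\le q^{-1+o(1)}\,T(y_t).$$
Thus $T(y_t)\to0$, and $W\in\mathrm{Reg}(\gamma,\eta)$. ∎

## 6 Reaching the Holevo Boundary with Large Spread

We finally show that the dependence on $\kappa$ in Theorem 7 cannot be removed. The construction uses edge-perspective degrees that are uniform on intervals, for which the chain rule telescopes. It includes checks of degree one, which the ensembles of [1, Appendix A] allow.

We use the block-error theorem of [1, Appendix A] in the following form. Suppose that a finite-support ensemble has variable degrees at least three and has linear minimum distance with high probability. Then, on every channel in its success region, the two-stage decoder of [1] has ensemble-average block-error probability tending to zero.

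**Theorem 11.** Let $q$ be prime, and let $R_0,\delta>0$ satisfy $R_0+\delta<1$. There is a finite-support ensemble of design rate at least $R_0$ whose success region contains every symmetric $q$-ary PSC with $1-h\ge R_0+\delta$. On each such channel, the decoder of [1] has vanishing ensemble-average block-error probability.

*Proof.* Put $h_0=1-R_0-\delta$. For integers $k\ge2$ and $D$, let $D'=\lceil(h_0+\delta/2)D\rceil$. Take $\gamma_j$ uniform on $\{1,\dots,D\}$ and $\eta_i$ uniform on $\{k+1,\dots,k+D'\}$. For fixed $k$, as $D\to\infty$,
$$1-R=\frac{D'}D\cdot\frac{\sum_{j=1}^D1/j}{\sum_{i=k+1}^{k+D'}1/i}\longrightarrow h_0+\frac\delta2<1-R_0 .$$
It remains to choose $k$, independently of $D$, so that density evolution succeeds whenever $h\le h_0$.

Along (2), the expectation of every continuous convex function is monotone. Every polynomial is a difference of two such functions, so $(x_t,y_t)$ converges weakly. By continuity, the limit $(x,y)$ is a fixed point.

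Lemma 2(ii) gives $H(x\boxplus y)-H(y)=H(x)-H(x\circledast y)$. At the fixed point, both sides telescope:
$$\frac{H(x^{\boxplus D})}D=\frac{H(x_0\circledast y^{\circledast k})-H(x_0\circledast y^{\circledast(k+D')})}{D'} .$$
Since $y\preceq x^{\boxplus D}$, we obtain
$$H(y)\le\frac{H(x_0\circledast y^{\circledast k})}{h_0+\delta/2}. \tag{11}$$

The numerator is at most $h_0$, so $H(y)\le1-\delta/2$. The only message with $T=1$ is $\mathsf u$. By compactness, $T(y)\le1-\delta'$ for some $\delta'=\delta'(q,\delta)>0$. Applying Lemma 2(iv) to both sides of (11) now gives
$$T(y)\le\frac{4q}\delta\,T(y)^k\le\frac{4q}\delta(1-\delta')^{k-1}\,T(y).$$
For large $k$ this forces $T(y)=0$, and hence $T(x)=0$.

Linear distance follows from the usual stopping-set count. Every check adjacent to the support of a codeword receives at least two edges from that support. At blocklength $N$, fix $w$ variable nodes, and expose their $e\ge3w$ edges one at a time. For these nodes to be a support, at least $e/2$ of the edges must land on a check already reached.

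When $w/N$ is small, each edge does so with conditional probability at most $Kw/N$, where $K$ depends on the ensemble. The event therefore has probability at most $2^e(Kw/N)^{e/2}\le(4Kw/N)^{3w/2}$. For a sufficiently small constant $a>0$,
$$\sum_{1\le w\le aN}\binom Nw\Big(\frac{4Kw}N\Big)^{3w/2}\longrightarrow0 .$$
The block-error theorem quoted above completes the proof. ∎

Two questions remain open. Theorem 7 does not cover ternary channels with $\operatorname{Re}g_1^3<0$ when degree-two variables are present. We have also not determined, for a fixed channel, the optimal rate at which the gap decreases with the spread.

## Appendix A. Ternary Channels

We prove case (c) of Theorem 7, using Steps 1–3 of its proof.

For $q=3$, the affine group acts on $g$ by conjugation and by multiplication with $\omega$. Its invariant polynomials are generated by $X=|g|^2$ and $Y=\operatorname{Re}g^3$. The product of two lists has average $1+w$, where $w=g\bar g'+\bar gg'$. Its normalized overlap is $(g+g'+\bar g\bar g')/(1+w)$. In this appendix, bars on scalars denote complex conjugation.

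For an invariant polynomial $f$, expand $\tilde f(\lambda\lambda')$ in $g'$ and average over the group. Let $\mathcal G_Mf$ be the coefficient of the monomial $M(X',Y')$. As in Step 5, these operators commute, and $(\mathcal G_Mf)(0)$ is the coefficient of $M$ in $f$. The operator $\Lambda\mathcal L_\circ$ acts as $\sum_Ms[M]\,\mathcal G_M$, where $M$ ranges over monomials of degree $2$ to $9$ in $g,\bar g$.

With $\chi=\bar g-g^2$, the operator $\mathcal G=\mathcal G_X$ is
$$\mathcal G=(1-X)\big(\chi\,\partial_g^2+\bar\chi\,\partial_{\bar g}^2\big)+\big((1-X)^2+|\chi|^2\big)\partial_g\partial_{\bar g}.$$
Therefore
$$\begin{aligned}
\mathcal GX&=1-X-2Y+2X^2,\\
\mathcal GY&=6X-6Y-6X^2+6XY,\\
\mathcal G(X^2)&=4X+4Y-8X^2-12XY+12X^3,\\
\mathcal G^2X&=-1-3X+22Y-6X^2-36XY+24X^3 .
\end{aligned}$$
If $[M]f$ denotes the coefficient of $M$ in $f$, then $(\mathcal G^2f)(0)=-[X]f+6[Y]f+4[X^2]f$. This gives
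$$(\mathcal G^4X)(0)=111,\qquad(\mathcal G^3Y)(0)=-66,\qquad(\mathcal G^3(X^2))(0)=-12 .$$

For $f=X$, the two-input expression is
$$\tilde f(\lambda\lambda')=\frac{X+X'+XX'+w+2\operatorname{Re}(g^2g'+gg'^2)}{1+w}.$$
In its group average, the coefficients of $YY'$, $YX'^2$ and $X^2X'^2$ are $2$, $2$ and $-4$.

Write $s_Y=s[Y]$, $m_Y=m[Y]$ and $\nu_Y=\mathbb E_{x_0}Y/\theta$. Hypothesis (c) gives $0\le\nu_Y<1$. By conjugation invariance, $\mathbb EY=\mathbb Eg^3$, and this moment multiplies at bit nodes. So (4) also holds with index $Y$.

Equation (5) gives $m_Y=s_Y+\tilde O(\varepsilon^2)$. As in Step 2, it follows that $s_Y,m_Y=\tilde O(\varepsilon^2)$. Every monomial other than $X$, $Y$ and $X^2$ has $s[M]=\tilde O(\varepsilon^{5/2})$ and $[M]\mathcal GX=0$. Hence (5) becomes
$$\begin{aligned}
m_1={}&s-\tfrac12s^2-2ss_Y+2ss_2+s_Y^2+2s_Ys_2-2s_2^2\\
&+z_3\big(-\tfrac12s^3+11s^2s_Y-3s^2s_2\big)+\tfrac{37}8z_4s^4+\tilde O(\varepsilon^{9/2}),\\
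m_Y={}&s_Y+3s^2-6ss_Y-6ss_2-11z_3s^3+\tilde O(\varepsilon^{7/2}),\\
m_2={}&s_2+2s^2+4ss_Y-8ss_2-2z_3s^3+\tilde O(\varepsilon^{7/2}).
\end{aligned}$$

Put $\tau=\nu_2B_1/(1-\nu_2B_1)$ and $\sigma=\nu_YB_1/(1-\nu_YB_1)$. Both are nonnegative and $\tilde O(1)$. Up to errors $\tilde O(\varepsilon^{7/2})$, equation (4) gives
$$s_Y=3\sigma s^2-\sigma(11z_3+18\sigma+12\tau)s^3,\qquad s_2=2\tau s^2+\tau(-2z_3+12\sigma-16\tau)s^3 .$$
Thus (7) holds with $d=4$ and
$$\alpha_2=-\tfrac12,\qquad \alpha_3=-\tfrac12z_3-6\sigma+4\tau,\qquad \alpha_4=\tfrac{37}8z_4+55z_3\sigma-10z_3\tau+45\sigma^2+60\sigma\tau-40\tau^2 .$$

Substituting into the formulas for $A_3$ and $A_4$ gives
$$A_4+\Big(10\tau+\frac{15z_3-5}4\Big)A_3=-\frac{37z_4-15z_3^2-20z_3}8-\frac{65z_3-15}2\,\sigma-45\sigma^2 .$$
By Lemma 6, the weight on $A_3$ is positive and the right side is at most $-1/5$. Step 3 completes the proof. ∎
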